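# The oracle risk of simplicial approximation under Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A point cloud can be denoised by projecting it on a simplicial complex, and model selection aims at the complex of smallest risk, the oracle. This article compares the oracle among all complexes with the Bayes denoiser. The noise is Gaussian and isotropic in $\mathbb R^D$, of level $\sigma$ for the projection and $\lambda\sigma$ for its competitor. The comparison changes at $\lambda=2$. For $\lambda>2$ and every distribution with finite variance, the oracle risk is at most the Bayes risk times a constant depending only on $\lambda$. More generally, every estimator is then matched at every point, up to such a constant, by the projection on one discrete set. For $\lambda<2$ no such constant exists. For fixed $1<\lambda<2$ and objects covered by $N$ balls of radius $\lambda\sigma$, the largest excess of the root oracle risk over the root Bayes risk is of order $\sigma\min(\ln N,D)/\sqrt D$, when $D$ is large and $\ln N\ge\sqrt D$. For $\lambda=1$ the two risks differ by $O(\sigma^2D^{-1/4}\ln^{7/4}(2ND))$. These are existence results: the complexes depend on the distribution, and their topology is not controlled.

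**Keywords:** geometric inference, simplicial complexes, model selection, least squares, oracle, Bayes risk

## 1 Introduction

Several classical tools of data analysis replace each observation by its nearest point on a fitted set. The set is an affine subspace for PCA, a curve for principal curves [15], and a finite set for $k$-means. Simplicial complexes contain or approximate all these shapes, and they are the usual representation in computational geometry.

Caillerie and Michel [6] gave a statistical meaning to the choice of a complex. Points of an unknown object are observed with Gaussian noise, and a complex is judged by the mean squared distance between the true points and the projections of the observed ones. Using a theorem of Massart [17], they bound the risk per point by a bias term plus a penalty of order $\sigma^2k\ln(|\mathcal C|_k/\sigma)$, where $|\mathcal C|_k$ measures the size of a $k$-dimensional complex. They point out that the risks of these estimators are hard to describe, and they ask for an approximation theory of simplicial complexes.

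Such a theory should first say how good the best complex is. This is not clear, because a projection is a rigid estimator. It cannot favour a heavily sampled part of the object over a lightly sampled one at the same distance, whereas the Bayes denoiser does. If the oracle is far from the Bayes risk, no way of tracking it will help.

Earlier work treats particular sets or worst-case risks. Least squares on a convex set containing the truth can be far from minimax [8], and enlarging the set can lower the risk [1]. Projection on the convex hull of a manifold is analysed in [11]. Convex penalties cannot reach the Bayes risk in general [7]. Estimators built on nets attain minimax rates in wide generality [3, 18], but they are compared with the worst case over a class, and not with a given estimator at each point. For stationary ergodic signals, Donoho [9] obtains twice the Bayes risk asymptotically by lossy compression. As far as we know, the best projection has not been compared with the Bayes denoiser for an arbitrary distribution.

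In this paper the projection works at noise level $\sigma$ and its competitor at level $\tau=\lambda\sigma$. The results are the following.

- If $\lambda>2$, least squares on one set matches any given estimator up to a dimension-free factor, at every point and for every quantile from the median upwards (Theorem 1). The condition is necessary and the factor is optimal up to 3. The oracle and Bayes risks also lie between two values of an explicit local variance, up to absolute constants (Theorem 2).
- If $\lambda<2$, no such factor exists. For $1<\lambda<2$ there is an additive bound with leading constant one, whose order is optimal when $D$ is large and $\ln N\ge\sqrt D$ (Theorem 3). A large ambient dimension helps: even for $\lambda=1$, the difference of the risks is $o(\sigma^2)$ when $D/\ln^7(2N)\to\infty$ (Corollary 1).
- If the oracle may choose a scale in a nested family according to the true location, the remainder is dimension-free for every $\lambda>1$ (Theorem 4).

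Section 2 defines the risks. Section 3 compares one model with an optimal estimator, and Section 4 deals with nested families. A discussion follows, and the longer proofs are in the appendix.

## 2 Statistical model and oracle risk

The Euclidean norm of $\mathbb R^D$ is denoted $|\cdot|$; unlike in [6], it is not normalized by the dimension. Balls $B(x,r)$ are closed, $\xi$ is a standard Gaussian vector, and $\bar\Phi$ is the standard normal tail function.

For a nonempty closed set $C$, let $\pi_C(y)$ be the nearest point to $y$ in $C$, which is unique for almost every $y$. For a probability measure $\mu$ with finite second moment, set
$$\mathcal R_\sigma(x,C)=\mathbb E|\pi_C(x+\sigma\xi)-x|^2,\qquad \mathcal R_\sigma(\mu,C)=\int\mathcal R_\sigma(x,C)\,d\mu(x).$$
The Bayes risk is
$$\mathcal B_\sigma(\mu)=\inf_T\int\mathbb E|T(x+\sigma\xi)-x|^2\,d\mu(x),$$
where $T$ ranges over Borel maps. It is attained by the posterior mean.

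In [6] one observes $X_i=x_i+\sigma\xi_i$ for $i\le n$. If the $x_i$ are drawn independently from $\mu$, the least squares estimator on $C^n$ has risk $\mathcal R_\sigma(\mu,C)$ per point. Every procedure has risk at least $\mathcal B_\sigma(\mu)$ per point, even if it uses the whole sample and knows $\mu$.

### Simplicial complexes

A finite complex is $k$-homogeneous if its maximal simplices have dimension $k$. We identify it with its support. For fixed $0\le k\le D$, the oracle risk is
$$\mathcal O_\sigma(\mu)=\inf\{\mathcal R_\sigma(\mu,C): C\text{ is a }k\text{-homogeneous complex in }\mathbb R^D\}.$$

**Lemma 1.** *The infimum is unchanged if $C$ ranges over all nonempty closed sets. In particular it does not depend on $k$, and $\mathcal O_\sigma(\mu)\le\sigma^2D$.*

*Proof.* Let $(z_i)$ be dense in a closed set $C$. Let $C_m$ consist of disjoint $k$-simplices of diameter at most $1/m$, one through each distinct point among $z_1,\dots,z_m$. Then $d(\cdot,C_m)\to d(\cdot,C)$, and every limit point of $\pi_{C_m}(y)$ is a nearest point to $y$ in $C$. Hence $\pi_{C_m}\to\pi_C$ almost everywhere. Since $|\pi_{C_m}(y)-y|\le|y-z_1|$, dominated convergence applies. For the last assertion take $C=\mathbb R^D$. ∎

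## 3 Least squares against optimal denoising

### 3.1 Non linear Gaussian models

We start with two bounds on Gaussian probabilities. The threshold 2 comes from comparing them.

**Lemma 2.** *(i) If $\mathbb P(z+\tau\xi\in E)\ge1/2$, then $\mathbb P(x+\tau\xi\in E)\ge\bar\Phi(|x-z|/\tau)$ for every $x$.*

*(ii) Let $C$ be locally finite and $s>2\sigma$. If $c\in C$ and $|c-x|>\frac{s}{s-2\sigma}d(x,C)$, then $\mathbb P(\pi_C(x+\sigma\xi)=c)\le\bar\Phi(|c-x|/s)$.*

*Proof.* (i) For $x\ne z$, the Neyman–Pearson lemma shows that the extremal set is the half-space $\{y:\langle y-z,z-x\rangle\ge0\}$.

(ii) Let $c_0$ be nearest to $x$ in $C$, and put $\rho=|c_0-x|$ and $e=|c-x|$. The event implies $2\sigma\langle\xi,c-c_0\rangle\ge e^2-\rho^2$. Since $|c-c_0|\le e+\rho$, its probability is at most $\bar\Phi((e-\rho)/2\sigma)$. The hypothesis gives $(e-\rho)/2\sigma\ge e/s$. ∎

The next result selects landmarks at a prescribed local scale. It combines Vitali's covering argument with the minimization behind Ekeland's principle [10].

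**Proposition 1.** *Let $r:\mathbb R^D\to[0,\infty)$ be lower semicontinuous. There is a set $C$ such that the balls $B_c=B(c,r(c))$, $c\in C$, are disjoint and, for all $x\in\mathbb R^D$ and $c\in C$,*
$$d(x,C)\le3r(x),\qquad r(c)\le r(x)+\tfrac13|x-c|.\tag{1}$$

*Proof.* Call $c$ stable if the second inequality holds for all $x$. Given $x$, let $x^*$ minimize $z\mapsto r(z)+|z-x|/3$. By the triangle inequality $x^*$ is stable, and $|x-x^*|\le3(r(x)-r(x^*))$.

Let $C$ be a maximal family of stable points with disjoint balls. The ball of $x^*$ meets some $B_c$, so
$$|x^*-c|\le r(x^*)+r(c)\le2r(x^*)+\tfrac13|x^*-c|.$$
Thus $|x^*-c|\le3r(x^*)$ and $|x-c|\le3r(x)$. ∎

**Theorem 1.** *Let $T:\mathbb R^D\to\mathbb R^D$ be any Borel map and $\tau>0$. Let $r(x)$ be the smallest median of $|T(x+\tau\xi)-x|$. There is a locally finite set $C$ such that, for all $\sigma<\tau/2$, all $x\in\mathbb R^D$ and all $t\ge r(x)$,*
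$$\mathbb P\big(|\pi_C(x+\sigma\xi)-x|>3Kt\big)\le\mathbb P\big(|T(x+\tau\xi)-x|>t\big),\qquad K=\frac{\tau}{\tau-2\sigma}.\tag{2}$$
*In particular, for all $x$,*
$$\mathcal R_\sigma(x,C)\le18K^2\,\mathbb E|T(x+\tau\xi)-x|^2.\tag{3}$$

*Proof.* Suppose that $x_m\to x$ and $r(x_m)\le t$. The law of $x_m+\tau\xi$ converges in total variation, so $\mathbb P(|T(x+\tau\xi)-x|\le t')\ge1/2$ for every $t'>t$. Hence $r$ is lower semicontinuous. Let $C$ be given by Proposition 1.

The sets $E_c=T^{-1}(B_c)$ are disjoint, and $\mathbb P(c+\tau\xi\in E_c)\ge1/2$. By Lemma 2(i),
$$\bar\Phi(|x-c|/\tau)\le\mathbb P(x+\tau\xi\in E_c).\tag{4}$$
The right sides sum to at most one, so $C$ is locally finite.

Let $t\ge r(x)$ and let $c\in C$ satisfy $|c-x|>3Kt$. By (1), Lemma 2(ii) applies with $s=\tau$, and (4) gives
$$\mathbb P(\pi_C(x+\sigma\xi)=c)\le\mathbb P(T(x+\tau\xi)\in B_c).$$
By (1) again, every point of $B_c$ is at distance at least $\frac23|c-x|-t>t$ from $x$. Summing over these $c$ proves (2).

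For $t<r(x)$ the right side of (2) exceeds $1/2$. So (2) holds for all $t\ge0$ once its right side is doubled, and integration gives (3). ∎

Theorem 1 applies in particular to a penalized selection rule over any collection of models. Up to the stated factors, such a rule can be replaced by one model with no penalty. The range of $\sigma$ in (2) is exact, and the constant is optimal up to the factor 3.

**Proposition 2.** *Let $D=1$ and $T=\mathbf 1_{[1,\infty)}$, and fix $\sigma,\tau>0$. Suppose that a closed set $C$ satisfies (2), for all $x$ and $t\ge r(x)$, with a finite constant $A$ in place of $3K$. Then $\tau>2\sigma$ and $A\ge\tau/(\tau-2\sigma)$.*

*Proof.* Put $\lambda=\tau/\sigma$. We have $r(0)=r(1)=0$, and (2) with $t=0$ shows that $0,1\in C$. Let $z=\inf(C\cap(0,\infty))\le1$. At $x=0$, (2) gives $\bar\Phi(z/2\sigma)\le\bar\Phi(1/\tau)$, so $\lambda z\ge2$.

Let $x_0=(\lambda z-2)/(2\lambda-2)$, which lies in $[0,z/2)$. For $x_0<x<z/2$ we have $r(x)=x$ and
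$$\mathbb P\big(|\pi_C(x+\sigma\xi)-x|\ge z-x\big)\ge\bar\Phi\Big(\frac{z/2-x}{\sigma}\Big)>\bar\Phi\Big(\frac{1-x}{\tau}\Big)=\mathbb P\big(|T(x+\tau\xi)-x|>x\big).$$
This forces $z-x\le Ax$. Letting $x\downarrow x_0$ gives $x_0>0$, hence $\lambda>2$. It also gives $A\ge z/x_0-1$, which is at least $\lambda/(\lambda-2)$ because $z\le1$. ∎

### 3.2 Main results

For $s>0$, define the local variance of $\mu$ at scale $s$ and its average by
$$f_s(x)=\int e^{-|z-x|^2/2s^2}d\mu(z),\qquad v_s(x)=\frac1{f_s(x)}\int|z-x|^2e^{-|z-x|^2/2s^2}d\mu(z),\qquad V_s(\mu)=\int v_s\,d\mu.$$

**Theorem 2.** *Let $\mu$ be any probability measure on $\mathbb R^D$ with finite second moment.*

*(i) If $\tau>2\sigma$, then*
$$\mathcal B_\sigma(\mu)\le\mathcal O_\sigma(\mu)\le18\Big(\frac\tau{\tau-2\sigma}\Big)^2\mathcal B_\tau(\mu).$$

*(ii) For $s>2\sigma$ and for $s<\tau$ respectively,*
$$\mathcal O_\sigma(\mu)\le21\Big(\frac s{s-2\sigma}\Big)^2V_s(\mu),\qquad V_s(\mu)\le\frac{112\,\tau^2}{\tau^2-s^2}\,\mathcal B_\tau(\mu).$$
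*In particular,*
$$\tfrac1{150}V_{\sigma/2}(\mu)\le\mathcal B_\sigma(\mu)\le\mathcal O_\sigma(\mu)\le189\,V_{3\sigma}(\mu).\tag{5}$$

Part (i) follows from (3), applied to the posterior mean, and Lemma 1. Part (ii) is proved in Appendix A.

The set used for (ii) comes from Proposition 1 with $r=\sqrt{2v_s}$. The appropriate scale is therefore local and explicit. For Lebesgue measure on a $k$-dimensional flat, $v_s=ks^2$ on the flat, with no logarithm.

The order of the penalty in [6] is recovered as an upper bound. Jensen's inequality gives $v_s\le2s^2\ln(1/f_s)$. If $N$ balls of radius $s$ cover the support, split it into $N$ cells of diameter at most $2s$. Then $f_s(x)$ is at least $e^{-2}$ times the mass of the cell of $x$, so $V_s\le2s^2(2+\ln N)$. For a $k$-homogeneous complex whose maximal simplices have diameter at least $s$, Proposition 1 of [6] allows $\ln N\le k\ln(4|\mathcal C|_k/s)$.

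Inequality (5) is related to a result of Haussler and Opper [16]. With $F(s)=-\int\ln f_s\,d\mu$, their bounds place the mutual information between $x$ and $x+\sigma\xi$ between $F(2\sigma)$ and $F(\sigma)$. The derivative of this information in $\sigma^{-2}$ is $\mathcal B_\sigma/2$ [14], and the derivative of $F$ in $s^{-2}$ is $V_s/2$. So (5) compares the derivatives, which their inequalities do not.

We now go below the threshold.

**Theorem 3.** *(i) Let $\tau>\sigma$, and suppose that the support of $\mu$ is covered by $N$ balls of radius $\tau$ in $\mathbb R^D$. Then*
$$\sqrt{\mathcal O_\sigma(\mu)}\le\sqrt{\mathcal B_\tau(\mu)+\sigma\Delta}+\Delta,\qquad\Delta=\frac{800\,\tau^2}{\tau-\sigma}\,\frac{\ln(2ND)}{\sqrt D}.\tag{6}$$

*(ii) Let $0<\lambda<2$. There are $\kappa>0$ and $n_0$, depending only on $\lambda$, with the following property. For all $N,D\ge n_0$, with $\ell=\min(\ln N,D)$, some $\mu$ supported on at most $N$ points of $\mathbb R^D$ satisfies*
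$$\mathcal B_{\lambda\sigma}(\mu)\le\sigma^2e^{-\kappa\ell},\qquad\mathcal O_\sigma(\mu)\ge\kappa\,\sigma^2\,\frac{\ell^2}D.$$

The proof is in Appendices B and C. Part (ii) shows that no constant depending only on $\lambda$ can extend Theorem 2(i) to $\lambda<2$. When $D$ is of order $\ln N$, every complex pays $\sigma^2\ln N$ although the Bayes risk tends to zero. In this example the logarithm in [6] is a cost of least squares itself.

Fix $1<\lambda<2$. Combining both parts with $\mathcal O_\sigma\le\sigma^2D$, we obtain for large $D$ and $\ln N\ge\sqrt D$
$$\sup_\mu\Big(\sqrt{\mathcal O_\sigma(\mu)}-\sqrt{\mathcal B_{\lambda\sigma}(\mu)}\Big)\asymp\sigma\,\frac{\min(\ln N,D)}{\sqrt D}.\tag{7}$$
The supremum is over the measures of part (i) with $\tau=\lambda\sigma$, and the constants depend only on $\lambda$.

Taking $\tau$ close to $\sigma$ in (6) gives a comparison at the same noise level.

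**Corollary 1.** *There is an absolute constant $\kappa_1$ such that, if the support of $\mu$ is covered by $N$ balls of radius $\sigma$ in $\mathbb R^D$,*
$$\mathcal B_\sigma(\mu)\le\mathcal O_\sigma(\mu)\le\mathcal B_\sigma(\mu)+\kappa_1\sigma^2\,\frac{\ln^{7/4}(2ND)}{D^{1/4}}.$$

The role of the dimension can be seen on the set used for (6), which is a union of balls with variable radii. An observation lies at distance about $\sigma\sqrt D$ from the object. Replacing a point by a ball of radius $\rho$ then lowers its squared distance to the observation by about $2\rho\sigma\sqrt D$, and moves the projection by only $\rho$. Small radii can thus imitate a large penalty. The penalty to imitate comes from the following observation, due to Gribonval [13].

**Lemma 3.** *Let $T$ be the posterior mean of $\mu$ at noise level $\tau$. Put $\Psi=-2\tau^2\ln f_\tau$ and*
$$\operatorname{pen}(c)=\sup_y\{\Psi(y)-|y-c|^2\}.$$
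*Then $\operatorname{pen}\ge0$, its sublevel sets are compact, and for all $y,c$,*
$$|y-T(y)|^2+\operatorname{pen}(T(y))=\Psi(y)\le|y-c|^2+\operatorname{pen}(c).\tag{8}$$

*Proof.* The function $\operatorname{pen}$ is lower semicontinuous and dominates $\Psi$, which is nonnegative and tends to infinity at infinity. The function $|y|^2-\Psi(y)$ is convex with gradient $2T(y)$. Hence $y'\mapsto\Psi(y')-|y'-T(y)|^2$ is concave and stationary at $y$, which gives the equality. The inequality holds by definition. ∎

## 4 Choosing the scale

The collections used in [6] are nested and indexed by a scale. The remainder in (7) comes from using one set for all true locations. When the oracle chooses the scale according to $x$, the remainder involves neither $D$ nor $N$.

**Theorem 4.** *Let $\mu$ have finite second moment and let $\tau>0$. Consider the nonempty sets among the nested compact sets $C_j=\{\operatorname{pen}\le j\tau^2\}$, $j\in\mathbb N$. For all $\sigma<\tau$,*
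$$\Big(\int\inf_j\mathcal R_\sigma(x,C_j)\,d\mu(x)\Big)^{1/2}\le\sqrt{\mathcal B_\tau(\mu)}+\frac{5\tau^2}{\tau-\sigma}\sqrt{2+\ln\Big(1+\frac{2\mathcal B_\tau(\mu)}{\tau^2}\Big)}.\tag{9}$$

The proof is in Appendix D. If $x$ is one data point, the scale in (9) is chosen locally. If $x$ is the whole vector of true locations, the infimum is the oracle of Section 3.1 in [6], but the sets $C_j$ need not be products.

**Corollary 2.** *Suppose that a group of isometries of $\mathbb R^D$ preserves $\mu$ and acts transitively on its support. Then $\sqrt{\mathcal O_\sigma(\mu)}$ is bounded by the right side of (9).*

*Proof.* The sets $C_j$ are invariant, so $\mathcal R_\sigma(x,C_j)$ is constant on the support. Apply Lemma 1. ∎

This covers uniform measures on spheres, on products of circles and on the vertices of a cube. For such objects and any fixed $\lambda>1$, we get $\mathcal O_\sigma\le(1+o(1))\mathcal B_{\lambda\sigma}$ as $\mathcal B_{\lambda\sigma}/\sigma^2\to\infty$.

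## 5 Discussion

These results describe the benchmark of complex selection when the collection is unrestricted. Up to a constant, the oracle is as good as any denoiser facing slightly more than twice the noise. It is close to the Bayes denoiser at the same noise level when the ambient dimension is large compared with a power of the metric entropy. It can be much worse when the two are comparable, and no choice of landmarks or simplices repairs this.

The upper bounds use knowledge of $\mu$ or of the competing estimator. We have not studied how many observations are needed to learn these complexes. They may be large and disconnected, so the upper bounds do not transfer to the oracle within a given family of $\alpha$-complexes. The lower bound of Theorem 3 does apply to every such family.

Three cases remain open. For the mean squared risk we do not know whether a dimension-free constant exists at exactly $\lambda=2$, since Proposition 2 concerns quantiles. We have not determined the order in (7) when $\ln N$ is much smaller than $\sqrt D$. Finally, Corollary 1 does not match the lower bound of Theorem 3 at $\lambda=1$.

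## Appendix

### A Proof of Theorem 2(ii)

Write $f=f_s$ and $v=v_s$. Both functions are continuous and $f>0$.

*First inequality.* Apply Proposition 1 with $r=\sqrt{2v}$. Markov's inequality for the probability measure $e^{-|z-c|^2/2s^2}d\mu(z)/f(c)$ gives $\mu(B_c)\ge f(c)/2$. Thus $\sum_cf(c)\le2$, and $C$ is locally finite.

With $K=s/(s-2\sigma)$, Lemma 2(ii) and $\bar\Phi(q)\le\frac12e^{-q^2/2}$ give
$$\mathcal R_\sigma(x,C)\le K^2d(x,C)^2+\frac12\sum_{c\in C}|c-x|^2e^{-|c-x|^2/2s^2}.$$
The first term is at most $18K^2v(x)$. The integral of the second is
$$\frac12\sum_cf(c)v(c)\le\sum_c\mu(B_c)v(c).$$
By (1), $v(c)\le\frac94v(x)$ for $x\in B_c$. The balls are disjoint, so $\mathcal R_\sigma(\mu,C)\le(18K^2+\frac94)V_s$. Lemma 1 concludes.

*Second inequality.* We compare the marginal likelihood with the prior mass of a ball, as in the theory of posterior contraction [12]. Fix $x$ and let $Y=x+\tau\xi$. Let $L_z$ be the likelihood ratio of $z+\tau\xi$ with respect to $x+\tau\xi$, and put $\Lambda=\int L_z\,d\mu(z)$. Define
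$$p(x)=\mathbb E\int|z-x|^2\,\frac{L_z(Y)}{\Lambda(Y)}\,d\mu(z).$$
This is the risk of a posterior draw, so $\int p\,d\mu=2\mathcal B_\tau(\mu)$. Put $\gamma=1-s^2/\tau^2$. It suffices to show that $v(x)\le56p(x)/\gamma$. We may assume $0<p=p(x)<\infty$, since $p=0$ forces $\mu=\delta_x$.

Let $\rho^2=8p$ and $b=\mu(B(x,\rho))$. The expected posterior mass outside $B(x,\rho)$ is at most $1/8$. Hence $b>0$, and this mass exceeds $1/2$ with probability at most $1/4$. Also, $\int_{B(x,\rho)}L_z(Y)\,d\mu(z)$ has mean $b$, so it exceeds $4b$ with probability at most $1/4$. Therefore $E=\{\Lambda\le8b\}$ satisfies $\mathbb P(Y\in E)\ge1/2$. Changing the measure and using Lemma 2(i),
$$8bp\ge\int|z-x|^2\,\mathbb P(z+\tau\xi\in E)\,d\mu(z)\ge\int|z-x|^2\,\bar\Phi(|z-x|/\tau)\,d\mu(z).\tag{10}$$

On the other hand, $f(x)\ge be^{-\rho^2/2s^2}$. Suppose that $|z-x|^2>2\rho^2/\gamma$ and put $q=|z-x|/\tau$. Then
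$$\frac{e^{-|z-x|^2/2s^2}}{f(x)}\le\frac1b\exp\Big(-\frac{1-\gamma/2}{1-\gamma}\,\frac{q^2}2\Big)\le\frac1b\,e^{-q^2/2}e^{-\gamma q^2/4}\le\frac5{b\gamma}\bar\Phi(q).$$
The last step uses $e^{-q^2/2}\le\sqrt{2\pi}(1+q)\bar\Phi(q)$ and $(1+q)e^{-\gamma q^2/4}\le1+\sqrt{2/(e\gamma)}$. With (10), we get $v(x)\le2\rho^2/\gamma+40p/\gamma=56p/\gamma$. ∎

### B Proofs of Theorem 3(i) and Corollary 1

Let $Z$ be the set of centres of the covering balls. Draw $x$ from $\mu$, and put $X=x+\sigma\xi$ and $Y=x+\tau\xi$ with the same $\xi$. We use the notation of Lemma 3 and set $L=544\tau^2\ln(2ND)$.

*Step 1: the penalty is rarely large.* Put $\hat z=\pi_Z(Y)$ and
$$U=\Psi(Y)-|Y-\hat z|^2,\qquad J=|Y-\hat z|^2-|Y-T(Y)|^2,$$
so that $\operatorname{pen}(T(Y))=U+J$. The density of $Y$ is $(2\pi\tau^2)^{-D/2}e^{-\Psi/2\tau^2}$. Hence
$$\mathbb Ee^{U/2\tau^2}=(2\pi\tau^2)^{-D/2}\int e^{-d(y,Z)^2/2\tau^2}dy\le N.$$

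Let $z_0$ be nearest to $x$ in $Z$. Let $M$ be the maximum of $|\langle\xi,u\rangle|$ over the unit vectors $u$ in the directions $z-x$ and $z-z_0$, $z\in Z$, with $M=0$ if there are none. Then $\mathbb Ee^{M^2/4}\le2\sqrt2N$. From $|Y-\hat z|\le|Y-z_0|$ we get
$$|x-\hat z|^2-|x-z_0|^2\le2\tau M(|x-\hat z|+|x-z_0|),$$
and therefore
$$|x-\hat z|\le d(x,Z)+2\tau M.\tag{11}$$
It follows that
$$2\langle Y-\hat z,x-\hat z\rangle\le2\tau^2(1+2M)(1+3M)\le\tau^2(7+17M^2).$$
Now $J\le2\langle Y-\hat z,T(Y)-\hat z\rangle$, which is the conditional expectation of the left side given $Y$. Jensen's inequality gives $\mathbb Ee^{J/68\tau^2}\le4N$.

Let $\Omega=\{U\le L/2,\ J\le L/2\}$. By Markov's inequality,
$$\mathbb P(\Omega^c)\le5Ne^{-L/136\tau^2}\le D^{-4}.$$

*Step 2: the set.* On the compact set $F=\{\operatorname{pen}\le L\}\cup Z$, put $q=\min(\operatorname{pen},L)$. On $\Omega$ we have $\operatorname{pen}(T(Y))\le L$, and $|Y-z|^2+L\ge\Psi(Y)$ for all $z\in Z$. By (8), the point $c_0=T(Y)$ then minimizes $|Y-c|^2+q(c)$ over $F$.

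Define
$$C=\bigcup_{c\in F}B\Big(c,\frac{L-q(c)}{2\tau\sqrt D}\Big).$$
This set is compact because $q$ is lower semicontinuous. Whether or not $X\in C$, the point $\pi_C(X)$ belongs to the ball of a minimizer $\hat c$ over $F$ of
$$|X-c|+\frac{q(c)}{2\tau\sqrt D}.$$
This criterion has the form used by the square-root lasso [2]. In particular, $|\pi_C(X)-\hat c|\le L/(2\tau\sqrt D)$.

*Step 3: comparison on $\Omega$.* Put $e=|\hat c-x|$, $t=|c_0-x|$ and $S=|X-\hat c|+|X-c_0|$. Multiply the optimality inequality for $\hat c$ by $S$, and expand the one for $c_0$. This gives
$$e^2-t^2-2\sigma\langle\xi,\hat c-c_0\rangle\le\frac S{2\tau\sqrt D}\,\big(q(c_0)-q(\hat c)\big),$$
$$t^2-e^2+2\tau\langle\xi,\hat c-c_0\rangle\le q(\hat c)-q(c_0).$$
Multiply the first line by $\tau/\sigma$ and add the second. The inner products cancel, and $0\le q\le L$ yields
$$\frac{\tau-\sigma}\sigma(e^2-t^2)\le L\,\Big|\frac S{2\sigma\sqrt D}-1\Big|.$$
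Let $g=\big||\xi|-\sqrt D\big|$ and $\Delta_0=L/((\tau-\sigma)\sqrt D)$. Since $\big|S-2\sigma|\xi|\big|\le e+t$,
$$e^2-t^2\le\sigma\Delta_0g+\tfrac12\Delta_0(e+t).$$
Completing the squares gives $e\le\Delta_0/2+\sqrt{t^2+\sigma\Delta_0g}$. The radii in $C$ are at most $\Delta_0/2$, so on $\Omega$
$$|\pi_C(X)-x|\le\Delta_0+\sqrt{t^2+\sigma\Delta_0g}.$$

*Step 4: integration.* We have $\mathbb Et^2=\mathcal B_\tau(\mu)$ and $\mathbb Eg^2\le\mathbb E(|\xi|^2-D)^2/D=2$. Since $Z\subset C$, the error is always at most $2\sigma|\xi|+\tau$, whose $L^4$ norm is at most $4\tau\sqrt D$. By Hölder's inequality, $\Omega^c$ contributes at most $4\tau/\sqrt D$ to the $L^2$ norm. Thus
$$\sqrt{\mathcal R_\sigma(\mu,C)}\le\sqrt{\mathcal B_\tau(\mu)+\sqrt2\,\sigma\Delta_0}+\Delta_0+\frac{4\tau}{\sqrt D}.$$
Both $\sqrt2\Delta_0$ and $\Delta_0+4\tau/\sqrt D$ are at most $\Delta$, and Lemma 1 gives (6). ∎

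*Proof of Corollary 1.* Put $\ell=\ln(2ND)$, and let $\lesssim$ hide absolute constants. By (11), at any noise level $s\in[\sigma,2\sigma]$ the error of $\pi_Z$ has fourth moment $\lesssim\sigma^4\ell^2$. Hence $\mathcal B_s\le\mathcal O_s\lesssim\sigma^2\ell$, which settles the case $\ell^3\ge D$.

Assume $\ell^3<D$. For compactly supported $\mu$, it is known [19] that
$$\frac{d\mathcal B_s}{d(s^{-2})}=-\mathbb E\operatorname{tr}\big[\operatorname{Cov}(x\mid x+s\xi)^2\big].$$
The trace of the conditional covariance is at most the conditional mean squared error of $\pi_Z$. So this derivative is $\lesssim\sigma^4\ell^2$ in absolute value.

Take $\tau=(1+\varepsilon)\sigma$ with $\varepsilon=(2\ell D)^{-1/4}\le1$. Then
$$\mathcal B_\tau-\mathcal B_\sigma\lesssim\varepsilon\sigma^2\ell^2,\qquad\Delta\lesssim\sigma\ell^{5/4}D^{-1/4}\le\sigma\sqrt\ell.$$
Squaring (6) gives $\mathcal O_\sigma-\mathcal B_\tau\lesssim\Delta\sigma\sqrt\ell$. Both differences are $\lesssim\sigma^2\ell^{7/4}D^{-1/4}$. ∎

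### C Proof of Theorem 3(ii)

By scaling, let $\sigma=1$. Fix $\beta\in(\lambda,2)$, and then $\eta\in(0,1/8)$ such that
$$(1-2\eta)\beta>\lambda,\qquad\theta:=2(1-4\eta)-\beta(1+\eta)^2>0.$$
Let $m=\min(N-1,\lfloor e^{\eta^2D/4}\rfloor)$, $\omega=\sqrt{2\ln m}$ and $a=\beta\omega$. For large $n_0$, the number $m$ is large and $\omega^2$ is of order $\ell$.

There are unit vectors $u_1,\dots,u_m$ with $\langle u_i,u_j\rangle\le\eta$ for $i\ne j$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $\frac12m^2e^{-\eta^2D/2}<1$. Take
$$\mu=\frac12\delta_0+\frac1{2m}\sum_{i=1}^m\delta_{au_i}.$$

*The Bayes risk.* Estimate by $au_i$ if $i$ is the only index with $\langle y,u_i\rangle>(1-\eta)a$, and by $0$ otherwise. At noise level $\lambda$, the probability of error at any point of the support is at most
$$m\,\bar\Phi\big((1-2\eta)a/\lambda\big)+\bar\Phi(\eta a/\lambda)\le m^{-\kappa'}$$
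for some $\kappa'>0$ depending only on $\lambda$. The squared error is at most $4a^2$, which gives the first assertion.

*The oracle risk.* Let $C$ be a nonempty closed set. If $\mathcal R_1(\mu,C)>\eta^2a^2/4$, we are done because $\ell\ge\ell^2/D$. Otherwise $\mathcal R_1(au_i,C)\le\eta^2a^2$ for a set $I$ of at least $m/2$ indices. For $i\in I$, choose $c_i\in C$ with $|c_i-au_i|\le\eta a$. Then
$$|c_i|\le(1+\eta)a,\qquad|c_i-c_j|\ge\sqrt2(1-3\eta)a\quad(i\ne j).$$

By the Sudakov–Fernique inequality [4], a centred Gaussian vector with larger increment variances has a larger expected maximum. Comparing with independent variables of standard deviation $(1-3\eta)a$, we obtain for large $m$
$$\mathbb E\max_{i\in I}\langle\xi,c_i\rangle\ge(1-4\eta)a\omega.$$
At $x=0$, the projection maximizes $2\langle\xi,c\rangle-|c|^2$ over $C$. By Cauchy–Schwarz,
$$2\sqrt{D\,\mathcal R_1(0,C)}\ge2\,\mathbb E\langle\xi,\pi_C(\xi)\rangle\ge\mathbb E\max_{i\in I}\big(2\langle\xi,c_i\rangle-|c_i|^2\big)\ge\theta\beta\omega^2.$$
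Hence $\mathcal R_1(\mu,C)\ge\theta^2\beta^2\omega^4/(8D)$. ∎

### D Proof of Theorem 4

Fix $x$ and use the notation of Lemma 3. For $\zeta\in\mathbb R^D$, put
$$t(\zeta)=|T(x+\tau\zeta)-x|,\qquad a(\zeta)=\operatorname{pen}(T(x+\tau\zeta)).$$
Define also
$$b^2=\mathbb Et(\xi)^2,\qquad w=\tau\,\mathbb E\langle\xi,T(x+\tau\xi)-x\rangle,\qquad u=1+\frac{b^2+w}{\tau^2}.$$
These are finite for $\mu$-almost every $x$. If $x$ is drawn from $\mu$ and $Y=x+\tau\xi$, then $T(Y)-x$ is orthogonal to $Y-T(Y)$ in $L^2$. Therefore
$$\int w\,d\mu=\mathbb E\langle Y-x,T(Y)-x\rangle=\mathcal B_\tau(\mu)=\int b^2\,d\mu.\tag{12}$$

*Step 1: choice of $j$.* Let $W(\zeta)=t(\zeta)^2+a(\zeta)-\Psi(x)$. Apply (8) at $y=x$, and then at $y=x+\tau\zeta$ with $c=T(x)$. This gives
$$0\le W(\zeta)\le2\tau\langle\zeta,T(x+\tau\zeta)-T(x)\rangle.$$
So $w\ge0$ and $\mathbb EW(\xi)\le2w$.

Put $\rho=b+\tau$. By Markov's inequality,
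$$\mathbb P(t(\xi)\le\rho)\ge\frac\tau\rho,\qquad\mathbb P\Big(W(\xi)>\frac{4w\rho}\tau\Big)\le\frac\tau{2\rho}.$$
With probability at least $\tau/(2\rho)$, we thus have $t(\xi)\le\rho$ and $a(\xi)$ in a fixed interval of length $\rho^2+4w\rho/\tau$. Since $\rho^2\le2u\tau^2$ and $w\le u\tau^2$, this interval meets at most $(4+4\sqrt2)u^{3/2}$ of the intervals $((j-1)\tau^2,j\tau^2]$. For some $j$, the set
$$A=\{\zeta:\ t(\zeta)\le\rho,\ (j-1)\tau^2<a(\zeta)\le j\tau^2\}$$
therefore satisfies $\mathbb P(\xi\in A)\ge1/(28u^2)$.

*Step 2: comparison.* Let $\zeta\in A$, $c_0=T(x+\tau\zeta)$ and $t=t(\zeta)$. Let $\hat c=\pi_{C_j}(x+\sigma\xi)$ and $e=|\hat c-x|$. We have $c_0\in C_j$ and $\operatorname{pen}(\hat c)-\operatorname{pen}(c_0)\le\tau^2$. The optimality of $\hat c$ and (8) give
$$2\sigma\langle\xi,\hat c-c_0\rangle\ge e^2-t^2,\qquad2\tau\langle\zeta,\hat c-c_0\rangle\le e^2-t^2+\tau^2.$$
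With $h=\sigma\tau/(\tau-\sigma)$, it follows that
$$e^2-t^2\le2h|\xi-\zeta|(e+t)+h\tau.$$
If $e\ge\tau$, divide by $e+t$; otherwise $e\le\rho$. Taking the infimum over $\zeta\in A$, we get in both cases
$$e\le b+\tau+h+2h\,d(\xi,A).$$

*Step 3: concentration.* A 1-Lipschitz function $G$ of $\xi$ has variance at most one and satisfies $\mathbb P(G\le\mathbb EG-y)\le\exp(-y^2/2)$ for $y\ge0$ [4]. For $G=d(\xi,A)$ and $y=\mathbb EG$, this gives
$$\mathbb E\,d(\xi,A)^2\le1+2\ln(28u^2)\le4(2+\ln u).$$
Since $\tau+h=\tau^2/(\tau-\sigma)$,
$$\inf_j\sqrt{\mathcal R_\sigma(x,C_j)}\le b+\frac{5\tau^2}{\tau-\sigma}\sqrt{2+\ln u}.$$
Minkowski's inequality in $L^2(\mu)$, Jensen's inequality and (12) give (9). ∎
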